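\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Geq}{\Gamma_{\mathrm{eq}}}
\newcommand{\Gsub}{\Gamma_{\mathrm{sub}}}

\title{Exact Competitive Ratios for Small-Bid Ad-Auctions and Submodular Allocation with Predictions that are Correct with Probability $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online allocation in adversarial order when every item comes with a predicted decision. Independently with a known probability $p$, the prediction agrees with a fixed optimal solution. Otherwise an adversary chooses it. For every $0<p<1$ we determine the optimal competitive ratio of three problems.

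For ad-auctions with vanishing bids, the ratio is the value $\Gamma(p)$ of an explicit min-max problem. It equals $1-p+p^2$ for $p\ge 2/3$ and $0.728\ldots$ for $p=1/2$, and it is $1-1/e+(0.157\ldots+o(1))p$ as $p\to0$. If in addition all bidders on an item bid the same amount, the ratio is $1-Kp(1-p)^K$ with $K=\lfloor 1/p\rfloor$, which is strictly larger exactly when $p<2/3$. For an arbitrary monotone submodular function of the decisions, with one decision per item, the ratio is an explicit algebraic function of $p$, equal to $0.638\ldots$ at $p=1/2$. The algorithms run in polynomial time, and the matching impossibility results are unconditional.
\end{abstract}

\section{Introduction}

In an online allocation problem, items arrive one at a time and each must be placed before the next is seen. The best worst-case guarantee is $1-1/e$ for ad-auctions with small bids \cite{MSVV,BJN}. For submodular objectives, the greedy algorithm guarantees $1/2$ \cite{FNW}, and no efficient algorithm does better unless $\mathrm{NP}=\mathrm{RP}$ \cite{KPV}.

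Algorithms with predictions \cite{LV} try to pass such barriers. Following the primal-dual method of Bamas, Maggiori and Svensson \cite{BMS}, Th\u{a}ng and D\"urr \cite{TD} studied linear packing, submodular maximization and ad-auctions when every item comes with a suggested decision. They compare the algorithm with the predicted solution (consistency) and with the optimum (robustness).

These two measures say little about a predictor that is only sometimes right. The experiments of \cite{TD} show this well. There, each decision of an optimal solution is altered independently with a small probability. Already with one percent of the decisions altered, the predicted solution is infeasible, and the consistency guarantee is void. More generally, if each prediction is right with probability $p$, the predicted solution may be worth only a fraction $p$ of the optimum. For ad-auctions, consistency and robustness alone then promise at most $\max\{p,1-1/e\}$, which is no gain at all for $p\le0.63$.

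In this paper we ask what such a predictor is really worth, with no assumption on the content of its errors. We give the exact answer for every $p$.

\subsection{Problem and Model}

\paragraph{Allocation problem.}
Items $t=1,\dots,n$ arrive online, and $n$ is unknown. Item $t$ has its own finite set $J_t$ of \emph{options}, including a null option of no value. The algorithm irrevocably picks one option $j_t\in J_t$. It earns $f(S)$, where $S=\{j_1,\dots,j_n\}$ and $f$ is monotone and submodular with $f(\emptyset)=0$. The algorithm can evaluate $f$ on any set of options that have arrived.

\paragraph{Budgeted objectives and ad-auctions.}
An objective is \emph{budgeted} if
\[
f(S)=\sum_i \min\Bigl\{B_i,\ \sum_{j\in S}b_{i,j}\Bigr\}.
\]
Here buyer $i$ has a known budget $B_i$, and the bids $b_{i,j}\ge0$ are revealed together with option $j$. The algorithm knows a number $R$ such that $b_{i,j}\le RB_i$ for all $i,j$.

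In the \emph{ad-auctions problem}, each non-null option gives the item to one buyer, and only that buyer has a positive bid. An instance has \emph{equal bids} if all positive bids on item $t$ have the same value $b_t$. This case contains unweighted $b$-matching.

\paragraph{Predictions.}
The instance and a \emph{reference solution} $S^*=\{j^*_1,\dots,j^*_n\}$ are fixed in advance. When item $t$ arrives, a coin $\chi_t\in\{0,1\}$ with $\Pr[\chi_t=1]=p$ is tossed, independently of the past. The algorithm receives a prediction $\hat\jmath_t\in J_t$ but does not see the coin. If $\chi_t=1$, then $\hat\jmath_t=j^*_t$. Otherwise $\hat\jmath_t$ is chosen by an adversary who knows the instance, the reference and the whole past.

Throughout, $0<p<1$ is known. The adversary may choose to be right, so $p$ only needs to be a lower bound on the accuracy.

An algorithm has \emph{ratio} $\gamma$ if $\E f(S)\ge\gamma f(S^*)$ always holds. Our algorithms work for every reference. Our impossibility results use optimal references, and they fix the adversary's predictions in advance. So the ratios we determine are competitive ratios in the usual sense.

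\subsection{Approach and Contribution}

The ratio for ad-auctions is the value of the following problem.

\begin{definition}\label{def:gamma}
A \emph{profile} is a sequence $0<y_1\le y_2\le\cdots\le1$ with only finitely many terms below $1$. Let
\[
P(y)=y_1\Bigl(1+p\sum_k\Bigl(\frac1{y_k}-1\Bigr)\Bigr),\qquad
Q(y)=1-y_1\sum_k\Bigl(1-\frac{y_k}{y_{k+1}}\Bigr),
\]
and let $\Gamma(p)=\inf_y\max\{P(y),Q(y)\}$.
\end{definition}

\begin{theorem}\label{thm:main}
(a) For budgeted objectives with $R\le p$, a deterministic polynomial-time algorithm has ratio $\Gamma(p)-9\sqrt{R/p}$.

(b) For every $R>0$, no algorithm for ad-auctions, even a randomized or fractional one, has ratio above $\Gamma(p)$. This holds even if each buyer uses a single positive bid value.
\end{theorem}

\begin{theorem}\label{thm:equal}
Let $K=\lfloor1/p\rfloor$ and $\Geq(p)=1-Kp(1-p)^K$.

(a) For ad-auctions with equal bids and $R\le p$, a deterministic polynomial-time algorithm has ratio $\Geq(p)-3\sqrt{R/p}$.

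(b) For every $R>0$, no randomized or fractional algorithm for equal bids has ratio above $\Geq(p)$.
\end{theorem}

\begin{theorem}\label{thm:values}
(a) For $p\ge2/3$ we have $\Gamma(p)=\Geq(p)=1-p+p^2$.

(b) We have $\Gamma(1/2)=1-r/2=0.728\ldots$, where $r$ is the real root of $r^3+r^2+r=1$.

(c) For $p<2/3$ we have $\Gamma(p)<\Geq(p)$.

(d) Let $W=\sqrt{e-1}-\arctan\sqrt{e-1}$. As $p\to0$,
\[
\Gamma(p)=1-\frac1e+\frac{2W^2}{e(e-2)}\,p+o(p).
\]
\end{theorem}

The function $\Gamma$ is non-decreasing, so $\Gamma(p)>\max\{p,1-1/e\}$ for all $0<p<1$. In particular, any positive accuracy breaks the barrier $1-1/e$ once the bids are small enough. Part (c) shows that weights matter in this model. Without predictions, ad-auctions and unweighted $b$-matching have the same limiting ratio \cite{KP,MSVV}.

For general submodular objectives we obtain a closed form.

\begin{theorem}\label{thm:sub}
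Let $\sigma=\sqrt{1-p}$, and put
\[
h=\frac{4p}{\bigl(1+\sigma+\sqrt{(1+\sigma)^2-4p\sigma}\,\bigr)^2},\qquad
\Gsub(p)=\frac{1-(1-p)h}{1+(1-p)(1-h)} .
\]
For monotone submodular objectives, a randomized polynomial-time algorithm has ratio $\Gsub(p)$. No algorithm that picks one option per item has a larger ratio, even for explicitly given weighted coverage functions and with unlimited computation.
\end{theorem}

The table compares the three ratios, with rounded values.

\begin{center}
\begin{tabular}{l|cccc}
 & $p\to0$ & slope at $0$ & $p=1/2$ & $p=3/4$\\ \hline
equal small bids & $1-1/e$ & $0.184$ & $0.7500$ & $0.8125$\\
arbitrary small bids & $1-1/e$ & $0.157$ & $0.7282$ & $0.8125$\\
submodular & $1/2$ & $0.188$ & $0.6386$ & $0.7760$
\end{tabular}
\end{center}

The remaining problem of \cite{TD} is linear packing with hard capacities. There the logarithmic barrier persists for every $p<1$ (Proposition~\ref{prop:knapsack}).

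\paragraph{The algorithm for budgets.}
As in the primal-dual method, we discount each buyer's bids by a multiplier and choose the best discounted option. The prediction for an item plays no part in placing that item. Instead, it may raise a spending \emph{target} of the predicted buyer, and the multiplier rises when spending falls towards the target. The target grows by just enough to cover the worst choice of which predictions were right. A convexity property of Definition~\ref{def:gamma} shows that the target never exceeds the budget.

\paragraph{The hard instances.}
In the classical hard instance, buyers leave the market one by one \cite{KVV,MSVV}. Predictions would expose the leaving buyer, unless at least a fraction $p$ of the active buyers leave together. With unequal bids, the adversary can put buyers of different ages in the same auction, and then needs this condition only on average. The condition is $P\le Q$, and the revenue is $Q$.

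\subsection{Related work}

Consistency and robustness for ad-auctions were first studied by Mahdian, Nazerzadeh and Saberi \cite{MNS}. Later trade-offs appear in \cite{TD,SE,CJS}, and recently in the work of Lindermayr, Megow and Paul \cite{LMP}. These results measure the algorithm against the predicted solution, not against the solution before corruption.

Predictions that are right with a given probability were introduced by Gupta, Panigrahi, Subercaseaux and Sun \cite{GPSS} for caching and covering problems. Related models are randomly infused advice \cite{EGPS} and unreliable guidance \cite{DEGPS}. The latter paper, by Dallot, Emek, Gil, Pacut and Schmid, is the closest to ours. It mixes the guidance at random with a classical algorithm, and its applications include matching with unit capacities. Our impossibility results concern a fixed reference solution. They do not cover an oracle that adapts its correct answers to the algorithm.

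We use several earlier ideas. The targets follow the threat-based principle of one-way trading \cite{EFKT}, and they use slots as in allocation with free disposal \cite{FKMMP}. Steering a price by the gap to a target is familiar from \cite{BLM,GSW}. The algorithm for equal bids adapts the level algorithm of Buchbinder, Jain and Naor \cite{BJN}. They obtain $1-(1-1/d)^d=\Geq(1/d)$ when each item has at most $d$ bidders. The role of posterior probabilities in online allocation is developed in \cite{KMPS}. Our submodular analysis uses the charging argument of \cite{FNW,DS}, and the hard coverage functions resemble those of \cite{FNSZ}.

\section{Primal-Dual Framework for Budgeted Objectives}\label{sec:framework}

\paragraph{Formulation.}
Write $\Gamma=\Gamma(p)$ and $z^+=\max\{z,0\}$. The constant profile $y_k=1$ shows that $\Gamma\le1$. We need two other descriptions of $\Gamma$, one for the algorithm and one for the hard instances.

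\begin{lemma}\label{lem:dual}
(a) There is $\theta\in[0,1]$ such that $\theta P(y)+(1-\theta)Q(y)\ge\Gamma$ for every profile $y$. Moreover, $\Gamma\le\theta p+1-\theta$.

(b) We have $\Gamma=\inf\{Q(y):P(y)\le Q(y)\}$.
\end{lemma}

\begin{proof}
(a) Use the coordinates $w=1/y_1$ and $v_k=\ln y_k$ for $k\ge2$. Profiles correspond to the set $-\ln w\le v_2\le v_3\le\dots\le0$, with finitely many $v_k$ non-zero. This set is convex. For any constant $\gamma$, the functions
\begin{align*}
(P-\gamma)/y_1&=1+p(w-1)-\gamma w+p\sum_{k\ge2}(e^{-v_k}-1),\\
(Q-\gamma)/y_1&=(1-\gamma)w+(e^{-\ln w-v_2}-1)+\sum_{k\ge2}(e^{v_k-v_{k+1}}-1)
\end{align*}
are convex. For $\gamma=\Gamma$ they are never both negative. Hence the points of $\mathbb R^2$ that dominate some pair of their values form a convex set that misses the open negative quadrant. A separating line gives $\theta$. If $y_1\to0$ with the other terms fixed, then $P\to p$ and $Q\to1$, which gives the second claim.

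(b) Suppose that $P(y)>Q(y)$, and decrease $y_1$ towards $0$. Then
$P=p+y_1\bigl(1-p+p\sum_{k\ge2}(1/y_k-1)\bigr)$ decreases to $p<1$, while $Q\to1$. At some point $P=Q$, and $\max\{P,Q\}$ has not increased.
\end{proof}

\paragraph{Algorithm.}
Fix $\theta$ as in Lemma~\ref{lem:dual}. The constants $\theta$ and $\Gamma$ depend only on $p$. Put
\[
\delta=\sqrt{R/p}\le1,\qquad \psi(z)=\min\{1,(1-z/\delta)^+\},\qquad g(\psi)=\Gamma-(1-\theta)\psi .
\]
Buyer $i$ has a load $x_i$ and a target $\bar x_i$, both in units of $B_i$. The buyer also has a continuum of \emph{slots} $s\in[0,1)$, each with a \emph{mark} $m_i(s)$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Set all loads, targets and marks to $0$.
\FOR{each item $t$}
\STATE Let $\psi_{i,t}=\psi(x_i-\bar x_i)$ for every buyer $i$.
\STATE Pick $j_t$ maximizing $\sum_i\psi_{i,t}b_{i,j}$ over $j\in J_t$. Call the maximum $\beta_t$.
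\FOR{each buyer $i$}
\STATE Increase $x_i$ by $a_{i,t}=b_{i,j_t}/B_i$.
\STATE Let $I$ be a set of slots with the smallest marks, of measure $\sigma_{i,t}=b_{i,\hat\jmath_t}/(pB_i)$.
\STATE Increase $\bar x_i$ by $\displaystyle\tau_{i,t}=\int_I\frac{\bigl(g(\psi_{i,t})-m_i(s)-\theta p\,\psi_{i,t}\bigr)^+}{1-\psi_{i,t}}\,ds$.
\STATE Set $m_i(s)\gets\max\{m_i(s),g(\psi_{i,t})\}$ for $s\in I$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\caption{Budgeted objectives.}\label{alg:main}
\end{algorithm}

If $\psi_{i,t}=1$, the numerator in line 8 is zero by Lemma~\ref{lem:dual}(a), and we set $\tau_{i,t}=0$. The set $I$ exists because $\sigma_{i,t}\le\delta^2\le1$. The function $m_i$ is a step function that gains at most one piece per item, so the algorithm uses polynomially many arithmetic operations.

In the next three lemmas we fix a buyer and drop the index $i$. They hold for every sequence of predictions. The first says that the target respects the budget.

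\begin{lemma}\label{lem:target}
We always have $\bar x\le1$ and $\tau_t\le\delta^2$.
\end{lemma}

\begin{proof}
It suffices to show that, for each slot, the integrands in line 8 sum to at most $1$ over time. Let $\psi_{(1)},\dots,\psi_{(K)}$ be the multipliers at the steps where the slot is in $I$ and its integrand is positive. Put $g_0=0$ and $g_k=g(\psi_{(k)})$. Before the $k$th of these steps the mark is at least $g_{k-1}$. Hence $g_k>g_{k-1}$, and $1>\psi_{(1)}>\dots>\psi_{(K)}$.

So the numbers $y_k=1-\psi_{(k)}$, followed by ones, form a profile. The sum of the integrands is at most
\begin{align*}
\sum_{k=1}^K\frac{g_k-g_{k-1}-\theta p(1-y_k)}{y_k}
&=\frac{\Gamma-1+\theta}{y_1}+(1-\theta)\Bigl[1+\sum_{k=1}^{K-1}\Bigl(1-\frac{y_k}{y_{k+1}}\Bigr)\Bigr]-\theta p\sum_{k=1}^K\Bigl(\frac1{y_k}-1\Bigr)\\
&\le1+\frac{\Gamma-\theta P(y)-(1-\theta)Q(y)}{y_1}\ \le\ 1.
\end{align*}
The first inequality adds the term $(1-\theta)(1-y_K)\ge0$. The second is Lemma~\ref{lem:dual}(a).
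\end{proof}

The second lemma plays the role of dual feasibility. The numbers $o_t$ will single out the correct predictions.

\begin{lemma}\label{lem:cover}
If $0\le o_t\le\sigma_t$ for all $t$ and $O=\sum_to_t$, then
\[
\sum_t(1-\psi_t)\tau_t+\theta p\sum_t\psi_t\sigma_t\ \ge\ \sum_to_t\,g(\psi_t)-(O-1)^+ .
\]
\end{lemma}

\begin{proof}
In step $t$ we have $(1-\psi_t)\tau_t+\theta p\psi_t\sigma_t\ge\int_I(g(\psi_t)-m(s))^+ds$, which is the increase of $\int m$. So the left-hand side is at least the final value of $\int m$.

Let $\lambda\in[0,1]$ be the smallest final mark, and consider a step with $g(\psi_t)>\lambda$. Before this step, every slot of $I$ has mark at most $\lambda$. Otherwise all slots outside $I$ would have marks above $\lambda$, and after the step all slots would, contradicting the choice of $\lambda$. The step therefore increases $\int(m-\lambda)^+$ by $\sigma_t(g(\psi_t)-\lambda)$. Marks never decrease, so at the end
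\[
\int m\ \ge\ \lambda+\sum_t\sigma_t\bigl(g(\psi_t)-\lambda\bigr)^+\ \ge\ \sum_to_tg(\psi_t)-\lambda(O-1).\qedhere
\]
\end{proof}

The third lemma compares these quantities with the revenue.

\begin{lemma}\label{lem:track}
At the end, $\sum_t\psi_ta_t+\sum_t(1-\psi_t)\tau_t\le(1+7\delta)\min\{1,x\}$.
\end{lemma}

\begin{proof}
Let $z=x-\bar x$. In step $t$ it changes by $\Delta_t=a_t-\tau_t$, and $|\Delta_t|\le\delta^2$. The left-hand side equals $\bar x+\sum_t\psi_t\Delta_t$.

The function $H(z)=\int_0^z\psi$ is concave and satisfies $H(z)\le\min\{z,\delta/2\}$. By concavity, step $t$ changes $H(z)$ by at least $\psi_{t+1}\Delta_t$, where $\psi_{t+1}$ is the multiplier after the step. Hence
\[
\bar x+\sum_t\psi_t\Delta_t\le\bar x+H(z)+\delta^2\sum_t|\psi_{t+1}-\psi_t| .
\]
By Lemma~\ref{lem:target}, $\bar x+H(z)\le\min\{x,1+\delta/2\}\le(1+\delta)\min\{1,x\}$.

The multiplier starts at its largest value, so its total variation is at most twice its total decrease. In step $t$ it decreases by at most $a_t/\delta$. It can decrease only if $\psi_t>0$, and then the load before the step is below $1+\delta$. Such steps have $\sum a_t\le\min\{x,1+\delta+R\}\le3\min\{1,x\}$. So the last term above is at most $6\delta\min\{1,x\}$.
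\end{proof}

\paragraph{The correct predictions.}
Let $L_i=\sum_tb_{i,j^*_t}/B_i$ and $\mu_i=\min\{1,L_i\}$, so that $f(S^*)=\sum_iB_i\mu_i$. Define
\begin{equation}\label{eq:o}
o_{i,t}=\frac{\chi_t\,b_{i,j^*_t}}{pB_i\max\{1,L_i\}},\qquad O_i=\sum_to_{i,t}.
\end{equation}
Then $o_{i,t}\le\sigma_{i,t}$. Also $\E O_i=\mu_i$ and $\mathrm{Var}\,O_i\le\delta^2\mu_i$. Since
\[
(O_i-1)^+\le O_i(O_i-\mu_i)^+\le(O_i-\mu_i)^2+\mu_i|O_i-\mu_i|,
\]
we get
\begin{equation}\label{eq:over}
\E(O_i-1)^+\le2\delta\mu_i .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Combine Lemmas~\ref{lem:cover} and~\ref{lem:track}, multiply by $B_i$, and sum over the buyers. This gives
\[
(1+7\delta)f(S)\ge\sum_t\Bigl[\beta_t-\theta\sum_i\psi_{i,t}b_{i,\hat\jmath_t}-(1-\theta)\sum_i\psi_{i,t}B_io_{i,t}\Bigr]+\sum_iB_i\bigl[\Gamma O_i-(O_i-1)^+\bigr].
\]
By line 4, $\sum_i\psi_{i,t}b_{i,\hat\jmath_t}\le\beta_t$. The multipliers and $\beta_t$ are determined before $\chi_t$ is tossed. So, given the past, the expectation of $\sum_i\psi_{i,t}B_io_{i,t}$ is at most $\sum_i\psi_{i,t}b_{i,j^*_t}\le\beta_t$. Each term of the sum over $t$ thus has non-negative expectation.

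By \eqref{eq:over}, $(1+7\delta)\E f(S)\ge(\Gamma-2\delta)f(S^*)$. Hence the ratio is at least $\Gamma-9\delta$.
\end{proof}

\subsection{Applications}

\paragraph{Display ads with free disposal.}
Here buyer $i$ pays for the $n_i$ heaviest items it receives \cite{FKMMP}. Suppose that the weights lie in a known set $0=w_0<w_1<\dots<w_k$. The payment is $\sum_l(w_l-w_{l-1})\min\{n_i,N_{i,l}\}$, where $N_{i,l}$ counts the received items of weight at least $w_l$. This is a budgeted objective with $R=1/\min_in_i$. The instances of Section~\ref{sec:hard} are of this type, so $\Gamma(p)$ is also the exact ratio for display ads with large capacities.

\paragraph{Few bidders per item, without predictions.}
Suppose that each item has at most $d\ge2$ bidders, with arbitrary bids and $R\le1/d$. Fix an optimal solution that assigns every item to one of its bidders. Pad the list of bidders to length $d$ with null options, and use a uniformly random entry as the prediction. Theorem~\ref{thm:main}(a) with $p=1/d$ gives the competitive ratio $\Gamma(1/d)-9\sqrt{dR}$. For $d=2$ this tends to $0.728\ldots$ as $R\to0$.

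\section{Ad-Auction Revenue Maximization}

\subsection{The algorithm for equal bids}

Let $K=\lfloor1/p\rfloor$, and let $x_i$ again be the load in units of $B_i$. A buyer with $x_i\ge1$ is \emph{exhausted}. Any other buyer has a \emph{level} $k\in\{1,\dots,K+1\}$, defined by $(k-1)p\le x_i<kp$.

\paragraph{Algorithm.}
Let $\ell_t$ be the lowest level among the non-exhausted bidders on item $t$. If the predicted buyer is a bidder of level $\ell_t$, give it the item. Otherwise give the item to any bidder of level $\ell_t$. If all bidders are exhausted, discard the item and set $\ell_t=K+1$.

\begin{proof}[Proof of Theorem~\ref{thm:equal}(a)]
Put $\gamma_k=Kp(1-p)^{K-k}$ for $0\le k\le K$, and $\gamma_{K+1}=1$. Then $\gamma_0=1-\Geq$. Moreover $\gamma_k-\gamma_{k-1}\le p\gamma_k$ for $1\le k\le K+1$, with equality for $k\le K$.

Let $\varphi$ equal $\gamma_k$ on $[(k-1)p,kp)$ for $1\le k\le K$, and $1$ on $[Kp,\infty)$. Let $\alpha(x)=\int_0^{\min\{1,x\}}\varphi$. Then $\alpha(kp)=\gamma_k-\gamma_0$ for $k\le K$, and $\alpha(1)=\Geq$. The dual variables are $\alpha_i=\alpha(x_i)$, taken at the end, and $\beta_t=b_t(1-\gamma_{\ell_t})$.

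The sum of $\beta_t/B_i$ over the items given to $i$ is a left Riemann sum of the non-increasing function $1-\varphi$ on $[0,x_i]$, with mesh at most $R$. It exceeds the integral $\min\{1,x_i\}-\alpha_i$ by at most $R$, and it equals the integral if $x_i<p$. Therefore
\begin{equation}\label{eq:pd}
\sum_t\beta_t+\sum_iB_i\alpha_i\le(1+\delta^2)f(S).
\end{equation}
With $o_{i,t}$ as in \eqref{eq:o}, we claim that
\begin{equation}\label{eq:level}
\sum_to_{i,t}(\gamma_{\ell_t}-\gamma_0)\le\alpha_i+(O_i-1)^+ .
\end{equation}
If $i$ ends exhausted, this holds because $\gamma_{\ell_t}-\gamma_0\le\Geq=\alpha_i$. Otherwise let $k$ be its final level. Every item on which $i$ bids has $\ell_t\le k$, so
\[
\gamma_{\ell_t}-\gamma_0\le\alpha((k-1)p)+p\gamma_k\mathbf 1[\ell_t=k].
\]
If $o_{i,t}>0$ and $\ell_t=k$, then $i$ was predicted and had level $k$, so it received the item. The sum of $p\,o_{i,t}$ over these items is thus at most $x_i-(k-1)p$. The left-hand side of \eqref{eq:level} is then at most $\alpha((k-1)p)\,O_i+\gamma_k(x_i-(k-1)p)$, which proves the claim.

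Now write $\gamma_{\ell_t}-\gamma_0=\Geq-(1-\gamma_{\ell_t})$. The level $\ell_t$ is determined before $\chi_t$ is tossed, so $\E\sum_iB_io_{i,t}(1-\gamma_{\ell_t})\le\E\beta_t$. Together with \eqref{eq:over}, \eqref{eq:pd} and \eqref{eq:level}, this gives $(1+\delta^2)\E f(S)\ge(\Geq-2\delta)f(S^*)$. Hence the ratio is at least $\Geq-3\delta$.
\end{proof}

\subsection{Hard instances}\label{sec:hard}

One construction proves both Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:equal}(b). Fix a profile $y_1<\dots<y_K<y_{K+1}=1$, and put
\[
s_k=\frac{y_1}{y_k},\quad r_k=1-\frac{y_k}{y_{k+1}},\quad \pi_k=1-y_k,\quad
A=\sum_{k\le K}s_k\pi_k,\quad C=\sum_{k\le K}s_kr_k\pi_k .
\]
We have $s_k\pi_k=s_k-y_1$ and $s_kr_k=s_k-s_{k+1}$. It follows that
\begin{equation}\label{eq:PQ}
P(y)=y_1+pA,\qquad Q(y)=y_1+C.
\end{equation}
Assume for now that the profile is rational, and choose $N$ such that all $s_kN$ are integers. Take $\lambda<1$, and let $n_k$ be the largest integer with $\lambda^{n_k}\ge\pi_k$. For $\lambda$ close to $1$ we have $n_1<\dots<n_K$. Fix also an integer $T\ge1$ and a slack $\eta>0$. The terms $o(1)$ below refer to a bid scale $\varepsilon\to0$, with all else fixed.

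\paragraph{Buyers.}
There are cohorts $c=1,\dots,T$ of $N$ buyers each. Every positive bid of a buyer in cohort $c$ equals $\varepsilon\lambda^c$. Its budget is $1+\eta$, rounded up to a multiple of this bid. For small $\varepsilon$, the bids respect any given bound $R$.

Independently for each cohort, draw a uniformly random chain of subsets $Z_1\supset\dots\supset Z_{K+1}$ with $|Z_k|=s_kN$. The members of $Z_{K+1}$ are the \emph{survivors}.

\paragraph{Rounds.}
Items arrive in rounds $u=1,\dots,T+n_K$. In round $u=c+n_k$, the buyers in the set $Z_k$ of cohort $c$ are \emph{active} and have \emph{weight} $\omega_i=\lambda^{n_k}$. Those in $Z_k\setminus Z_{k+1}$ are \emph{leaving}.

Let $A_u$ be the total weight of the active buyers and $C_u$ that of the leaving buyers. These numbers are deterministic. Put
\[
M_u=\max\Bigl\{C_u,\ \frac{p}{1-p}(A_u-C_u)\Bigr\}.
\]
Round $u$ has $\lceil M_u/(\varepsilon\lambda^u)\rceil$ items, and exactly the active buyers bid on them.

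\paragraph{Reference.}
Independently for each item of round $u$, the reference picks each leaving buyer $i$ with probability $\omega_i/M_u$, and the null option with the remaining probability. Call this distribution $\nu^*$.

By the law of large numbers, each non-survivor spends $1+o(1)$ with probability $1-o(1)$. After the last round, each buyer is offered private items that exactly fill what the reference has left of its budget, and the reference takes them. So with probability $1-o(1)$, the reference spends every budget exactly and is optimal. Conditioning on this event does not affect the coins, and it changes the expected revenue by $o(1)$. We may therefore analyze the unconditioned process.

\paragraph{Predictions.}
Let $\nu$ pick each \emph{active} buyer $i$ with probability $p\omega_i/M_u$, and the null option with probability $1-pA_u/M_u$. Then $\nu\ge p\nu^*$ on every option. For the null option, this is the inequality $(1-p)M_u\ge p(A_u-C_u)$.

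The adversary draws its predictions in advance and independently from $(\nu-p\nu^*)/(1-p)$. Given all the chains, the predictions that the algorithm sees in round $u$ are then independent with law $\nu$. This law depends only on the active buyers. So during the rounds, the predictions reveal nothing about the chains that the bids have not revealed.

\paragraph{Revenue.}
Consider a buyer of cohort $c$ who is active in round $u=c+n_k$. Given all that the algorithm has seen, this buyer is a survivor with probability $s_{K+1}/s_k=y_k$, by symmetry. Its bid times its probability of not surviving is $\varepsilon\lambda^c\pi_k\le\varepsilon\lambda^u$. So, however the items are split, non-survivors pay at most $M_u+o(1)$ in expectation for round $u$.

Each non-survivor pays at most $\eta+o(1)$ in expectation for private items. Each survivor pays at most its budget in total. The optimum is at least $TN$, so no algorithm has a ratio above
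\begin{equation}\label{eq:hard}
y_1+\frac1{TN}\sum_uM_u+\eta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Each round contains at most one cohort for each $k$, and $\lambda^{n_k}\le\pi_k/\lambda$. Hence $C_u\le NC/\lambda$ and $A_u-C_u\le N(A-C)/\lambda$. In \eqref{eq:hard}, let $T\to\infty$, then $\lambda\to1$ and $\eta\to0$. The ratio is at most
\[
y_1+\max\Bigl\{C,\ \frac p{1-p}(A-C)\Bigr\}.
\]
By continuity, this bound also holds for irrational profiles. If $P\le Q$, then $pA\le C$ by \eqref{eq:PQ}, and the bound equals $Q(y)$.

Deleting repeated terms below $1$ from a profile keeps $Q$ and does not increase $P$. The constant profile gives only the trivial bound $1$. So the theorem follows from Lemma~\ref{lem:dual}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}(b)]
Take $T=1$, so that all positive bids are equal. As $\lambda\to1$ and $\eta\to0$, the bound \eqref{eq:hard} becomes
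\[
y_1+\sum_{k\le K}s_k\pi_k\max\Bigl\{r_k,\ \frac{p(1-r_k)}{1-p}\Bigr\}.
\]
By continuity we may use the \emph{geometric profile} $y_k=(1-p)^{K+1-k}$ for $k\le K=\lfloor1/p\rfloor$. It has $r_k=p$ for all $k\le K$. The bound is then $y_1+C=Q(y)=1-Kp(1-p)^K$.
\end{proof}

\subsection{Evaluating the ratio}

For constants $\theta\in[0,1]$ and $\gamma$, let
\[
\Psi(y)=\frac{\theta P+(1-\theta)Q-\gamma}{y_1}
=\theta+\frac{1-\theta-\gamma}{y_1}+\theta p\sum_k\Bigl(\frac1{y_k}-1\Bigr)-(1-\theta)\sum_k\Bigl(1-\frac{y_k}{y_{k+1}}\Bigr).
\]
This function is convex in the coordinates of Lemma~\ref{lem:dual}. So a profile $y_1<\dots<y_K<y_{K+1}=1$ minimizes $\Psi$ if and only if $\partial\Psi/\partial y_k=0$ for $k\le K$ and $\partial\Psi/\partial y_{K+1}\le0$. (The later derivatives equal $-\theta p\le0$.) These conditions read
\begin{align}
\theta p+1-\theta-\gamma&=(1-\theta)\,y_1^2/y_2,\label{eq:k1}\\
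\theta p&=(1-\theta)(y_k^2/y_{k+1}-y_{k-1})\qquad(2\le k\le K),\label{eq:k2}\\
\theta p&\ge(1-\theta)(1-y_K).\label{eq:k3}
\end{align}
If they hold and also $P(y)=Q(y)=\gamma$, then $\Psi\ge0$ everywhere, and so $\Gamma(p)=\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:values}]
(a) Take $K=1$ and $y_1=1-p$. Then $P=Q=\gamma$ for $\gamma=1-p+p^2$. Equation \eqref{eq:k1} is equivalent to $\theta=(2p-1)/p$. With this value, \eqref{eq:k3} is equivalent to $p\ge2/3$.

(b) Here $r=0.5436\ldots$. Take $K=2$, $y_2=(1+r)/2$ and $y_1=(1-r)y_2$. The equation for $r$ says that $(1-r)y_2^2=r/2$. This gives $P=Q=\gamma$ for $\gamma=1-r/2$.

Let $\kappa=y_2^2-y_1=0.243\ldots$, and define $\theta$ by $1/(1-\theta)=1+2\kappa$. Then $\theta p=(1-\theta)\kappa$, which is \eqref{eq:k2}. Condition \eqref{eq:k3} holds because $1-y_2=0.228\ldots<\kappa$. The left-hand side of \eqref{eq:k1}, divided by $1-\theta$, is
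\[
\kappa+1-\gamma(1+2\kappa)=r/2-(1-r)\kappa=(1-r)y_1=y_1^2/y_2 .
\]

(c) By \eqref{eq:PQ}, the geometric profile has $P=Q=\Geq$, so $\Gamma\le\Geq$. Suppose that equality holds. Then this profile minimizes $\Psi$ for $\gamma=\Gamma$ and the $\theta$ of Lemma~\ref{lem:dual}.

If $K=1$, the computation in (a) forces $p\ge2/3$. If $K\ge2$, then \eqref{eq:k2} forces $\theta=0$, and so $\Gamma\le\inf Q$. Profiles with $y_1=1/e$ and $y_k/y_{k+1}\to1$ show that $\inf Q\le1-1/e$. This is a contradiction, since $Kp(1-p)^K<Kpe^{-Kp}\le1/e$.

(d) Put $u_k=\ln(1/y_k)$, $d_k=u_k-u_{k+1}$ and $\phi(d)=d-1+e^{-d}$. Then
\[
P=e^{-u_1}\Bigl(1+p\sum_k(e^{u_k}-1)\Bigr),\qquad Q=1-u_1e^{-u_1}+e^{-u_1}\sum_k\phi(d_k).
\]
Let $J=\arctan\sqrt{e-1}$. Then $\int_0^J\tan^2s\,ds=W$ and $\int_0^1\sqrt{e^u-1}\,du=2W$. Fix $0<\varepsilon<1$.

For the upper bound, take $y_k=\cos^2((K+1-k)J/K)$ for $k\le K+1$, so that $y_1=1/e$. We have $\phi(d)\sim d^2/2$ for small $d$. As $K\to\infty$, Riemann sums give
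\[
P=\frac1e+\frac{pK}e\Bigl(\frac WJ+o(1)\Bigr),\qquad Q=1-\frac1e+\frac{2JW+o(1)}{eK}.
\]
Choose $K=\lfloor(1-\varepsilon)(e-2)J/(pW)\rfloor$. For small $p$ we get $P<1-1/e<Q$, and hence
\[
\Gamma\le1-\frac1e+\frac{2W^2p}{(1-\varepsilon)e(e-2)}+o(p).
\]

For the lower bound, we use $\max\{P,Q\}\ge\theta P+(1-\theta)Q$ with $\theta=ap$ and $a=2W^2/(e-2)^2$. For $0\le\mu<1$ and $d\ge0$, maximizing over $d$ gives
\[
\mu d-\phi(d)\le\mu+(1-\mu)\ln(1-\mu)\le\frac{\mu^2}{2(1-\mu)}.
\]
Let $\mu(u)=(1-\varepsilon)p\sqrt{2a(e^{\min\{u,1\}}-1)}$. For small $p$ and all $u\ge0$, the last bound at $\mu=\mu(u)$ is at most $\theta p(e^u-1)$. Since $\mu(\cdot)$ is non-decreasing,
\[
\sum_k\bigl[(1-\theta)\phi(d_k)+\theta p(e^{u_k}-1)\bigr]\ge(1-\theta)\sum_k\mu(u_k)d_k\ge(1-\theta)\int_0^{u_1}\mu .
\]
So, uniformly over profiles, $\theta P+(1-\theta)Q\ge1-u_1e^{-u_1}+pD(u_1)-O(p^2)$, where
\[
D(u)=-a(1-e^{-u}-ue^{-u})+\frac{e^{-u}}p\int_0^u\mu .
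\]
The function $D$ is bounded, continuous and independent of $p$. The function $1-ue^{-u}$ has its minimum $1-1/e$ at $u=1$, and it is bounded away from this value outside any neighborhood of $1$. Therefore $\Gamma\ge1-1/e+pD(1)-o(p)$, where $D(1)=(2-4\varepsilon)W^2/(e(e-2))$. Letting $\varepsilon\to0$ in both bounds completes the proof.
\end{proof}

\section{Submodular Maximization}

We now prove Theorem~\ref{thm:sub}. The number $s=\sqrt h$ is the smaller root of the quadratic equation
\[
\sqrt p-s=\sqrt{1-p}\;s\,(1-\sqrt p\,s).
\]
Comparing the two sides at $s=0$ and at $s=\sqrt p$ shows that $0<h<p$. Put $u_0=1-\sqrt{ph}$ and $c=1/(1-p)-h$, so that $\Gsub=c/(1+c)$. Squaring the equation and using the identity $(\sqrt p-s)^2=u_0^2-(1-p)(1-h)$, we obtain the second of the relations
\begin{equation}\label{eq:c}
c(1-p)=1-(1-p)h,\qquad cu_0^2=1-h .
\end{equation}

\subsection{The algorithm}

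\paragraph{Algorithm.}
When item $t$ arrives, compute the marginal value of each option with respect to the current solution. Let $M$ be the largest of these values. If $M=0$, follow the prediction. Otherwise let $uM$ be the marginal value of the prediction. Follow the prediction with probability $q(u)=\min\{1,h/(1-u)\}$, where $q(1)=1$. With the remaining probability, pick an option of marginal value $M$.

\begin{lemma}
This algorithm has ratio $c/(1+c)$.
\end{lemma}

\begin{proof}
Let $\Lambda_t$ be the marginal value of $j^*_t$ on arrival if $j_t\ne j^*_t$, and $0$ otherwise. By monotonicity and submodularity, $f(S^*)\le f(S)+\sum_t\Lambda_t$. It is thus enough to show that, given the past, the expected gain in step $t$ is at least $c\,\E\Lambda_t$.

This is trivial if $M=0$, so scale $M$ to $1$. A prediction of marginal value $v$ yields the expected gain $1-q(v)(1-v)=\max\{v,1-h\}$. Let $u$ be the marginal value of $j^*_t$. The algorithm picks $j^*_t$ with probability at least $pq(u)$. So we need
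\[
p\max\{u,1-h\}+(1-p)(1-h)\ \ge\ c\,u\,(1-pq(u)).
\]
For $u\le1-h$, the left-hand side is $1-h=cu_0^2$. With $v=1-u$, the AM-GM inequality gives $u(1-pq(u))=1+ph-v-ph/v\le u_0^2$, as required.

On $[1-h,1]$ both sides are affine in $u$. We have just checked $u=1-h$, and at $u=1$ the two sides are equal by \eqref{eq:c}.
\end{proof}

The expected gain is at least $(1-h)M$ for any prediction. So the same argument shows that the algorithm stays $(1-h)/(2-h)$-competitive even if all predictions are adversarial.

\subsection{Hard instances}

\paragraph{A single item.}
Each item has $N$ \emph{high} options with $u_j=1$ and $N$ \emph{low} options with $u_j=u_0$. The null option has $u_j=0$. By \eqref{eq:c} and $h<p$, we have $c(1-p)<1<cu_0$. Hence there is $z\in(0,1)$ with
\[
V_0:=1-c\bigl[(1-p)z+(1-z)u_0\bigr]=0 .
\]
The reference $j^*$ is a uniformly random high option with probability $z$, and a uniformly random low option otherwise. The adversary's prediction is an independent, uniformly random low option.

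\begin{lemma}\label{lem:step}
Let $j$ be chosen by any randomized rule that sees only the prediction. Let $\Lambda=u_{j^*}\mathbf 1[j\ne j^*]$. Then $\E u_j\le\bigl(\Gsub+\frac1{Nu_0}\bigr)\E[u_j+\Lambda]$.
\end{lemma}

\begin{proof}
We first bound $\E[u_j-c\Lambda]$. High predictions have probability $pz$ and contribute at most $pz$. For a fixed low option $k$,
\[
\Pr[\hat\jmath=k]=\frac{1-pz}N,\qquad \E\bigl[u_{j^*}\mathbf 1[\hat\jmath=k]\bigr]=\frac{(1-p)z+(1-z)u_0}N .
\]
The probability that $\hat\jmath=k$ and $j^*=k'$ is at most $1/N^2$ if $k'\ne k$. It is at most $p(1-z)/N+1/N^2$ if $k'=k$. The rule either rejects $k$, with $u_j\le1$, or follows it, with $u_j=u_0$. Therefore $\E[u_j-c\Lambda]\le\max\{V_0,V_1\}+c/N$, where
\[
V_1=V_0-(1-pz)(1-u_0)+cp(1-z)u_0 .
\]
Let $q=h/(1-u_0)>0$, so that $pq=1-u_0$. By \eqref{eq:c},
\[
V_0+q(V_1-V_0)=z\bigl[1-(1-p)h-c(1-p)\bigr]+(1-z)\bigl[1-h-cu_0^2\bigr]=0 .
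\]
So $V_1=V_0=0$, and $(1+c)\E u_j\le c\,\E[u_j+\Lambda]+c/N$. The lemma follows because $u_j+\Lambda\ge u_0$ always holds.
\end{proof}

\paragraph{The coverage function.}
Draw $n$ such items independently, and fix a small $\varepsilon>0$. The universe is a finite probability space with mutually independent events $E_{t,j}$ of measure $\varepsilon u_j$. Let $U_t$ be the complement of $\bigcup_{t'<t}E_{t',j^*_{t'}}$. Option $j$ of item $t$ covers $E_{t,j}\cap U_t$. A last item has a single non-null option, which covers $U_{n+1}$ and belongs to the reference.

The objective is the measure of the covered set. The reference covers everything, so it is optimal and has value $1$. The sets of the first $t$ items depend only on $j^*_1,\dots,j^*_{t-1}$. Hence Lemma~\ref{lem:step} applies to item $t$, conditionally on the past.

Let $Y_t$ be the measure of the part of $U_t$ that the algorithm has not covered before item $t$. By independence of the events, step $t$ gains $\varepsilon u_{j_t}Y_t$. With $\Lambda_t=u_{j^*_t}\mathbf 1[j_t\ne j^*_t]$, we also have $Y_{t+1}=Y_t(1-\varepsilon u_{j_t})(1-\varepsilon\Lambda_t)$. Thus
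\[
Y_t-Y_{t+1}\ge(1-\varepsilon)\,\varepsilon Y_t(u_{j_t}+\Lambda_t).
\]
These differences sum to at most $1$. By Lemma~\ref{lem:step},
\[
\E f(S)\le\frac{\Gsub+1/(Nu_0)}{1-\varepsilon}+(1-\varepsilon u_0)^n,
\]
where the last term bounds the gain from the last item. Let $n,N\to\infty$ and then $\varepsilon\to0$. This completes the proof of Theorem~\ref{thm:sub}.

\section{Linear Packing with Hard Capacities}

Consider a knapsack that holds $B$ elements. Each element must be accepted or rejected on arrival, and the prediction is one of these two decisions.

\begin{proposition}\label{prop:knapsack}
For every $0<p<1$ and every $B$, no algorithm has ratio above $2/T$ when the profits lie in $\{2,4,\dots,2^T\}$.
\end{proposition}

\begin{proof}
Instance $k$ has phases $l=1,\dots,k$, and phase $l$ has $N$ elements of profit $2^l$. The reference takes $B$ uniformly random elements of the last phase, which is optimal. The adversary always predicts acceptance.

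The number of predicted acceptances is $B+\mathrm{Bin}(N-B,1-p)$ in the last phase and $\mathrm{Bin}(N,1-p)$ in the others. In both cases their positions are uniform. The total variation distance between the two laws tends to $0$ as $N\to\infty$.

Let $x_l$ be the expected fraction of the capacity used in phase $l$ when all $T$ phases follow the second law. Then $\sum_lx_l\le1$, and the ratio on instance $k$ is $\sum_{l\le k}2^{l-k}x_l+o(1)$. These $T$ ratios sum to at most $2+o(1)$.
\end{proof}

\section{Conclusion}

We have determined the exact value of a predictor that is right with probability $p$ and adversarial otherwise, for small-bid ad-auctions, for their equal-bid case, and for submodular allocation. In each of the three problems, every $p>0$ improves on the classical ratio.

Three questions remain open. First, Algorithm~\ref{alg:main} needs a valid lower bound on $p$, and we prove no guarantee for it if that bound is wrong. The best trade-off for unknown $p$ would include the consistency-robustness frontier. Second, Theorems~\ref{thm:main} and~\ref{thm:equal} do not give the ratio for large bids. Third, our hard coverage function is not a sum of valuations of separate bidders. So for submodular welfare, $\Gsub(p)$ is achievable, but we have not shown it to be optimal.

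\end{document}
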